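# A Short Spectral Proof of Linear Convergence for Hybrid Consensus ADMM

Claude

*Autonomous unpublished manuscript*

*Abstract*—The main theorem of Ma, Nikolakopoulos and Giannakis on the *hybrid consensus alternating direction method of multipliers* (H-CADMM) gives an explicit linear rate for smooth, strongly convex costs. This note reduces that theorem to one elementary eigenvalue estimate. After a sign change in the dual error, each iteration acts as a *symmetric* matrix. Strong convexity bounds its positive eigenvalues, while smoothness and connectivity bound its negative ones. The resulting rate is stronger than the original and has no auxiliary parameter. One constant appears in two inconsistent forms in the original paper. We prove the form on which its parameter tuning rests, and refute the other by an example.

## I. INTRODUCTION

In consensus optimization, the nodes of a network minimize a sum of private costs by exchanging local estimates. ADMM can route this exchange through one fusion center, or along the edges of a graph. The H-CADMM of Ma, Nikolakopoulos and Giannakis [8] covers both options by assigning a fusion center to each hyperedge of a hypergraph. Their Theorem 1 bounds its linear rate in terms of the curvature of the costs and two eigenvalues of the hypergraph.

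The difficulty in proving such a result is that strong convexity acts only on the primal error, whereas the dual error must contract too. The usual remedy has three stages: derive a descent inequality, bound the dual error by the terms of that inequality, and balance the estimates with free parameters. We show that all three can be avoided.

### A. Our Contributions

(i) Linear convergence is proved using only difference quotients and the fact that the norm of a symmetric matrix equals its spectral radius. The whole argument consists of Lemma 1 and Appendices B and C. It needs no descent inequality, cocoercivity, Young's inequality or monotone operator theory, and it invokes no result of [8].

(ii) The rate obtained (Theorem 1) implies the main theorem of [8] for every penalty parameter (Corollary 1). It also yields the tuned rate of [8, Theorem 2] and improves on it (Theorem 2).

(iii) The statement in [8] needs one correction. Its equation (30) contains the factor $1+2/\lambda$, whereas its equations (31), (33), (35), (36) and (38) use $1+2\Lambda/\lambda$. Corollary 1 has the latter factor. With the former, the statement is false (Section V).

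### B. Related Work

The three-stage argument was used by Deng and Yin [2], and adapted to decentralized ADMM by Shi et al. [12]; see [6] for a textbook treatment. Makhdoumi and Ozdaglar [9] combined it with cocoercivity of the gradient, and the proof in [8] follows their scheme. A weighted H-CADMM was later analyzed in [7] through Douglas–Rachford splitting on the dual problem. Dirren et al. [3] prove contractivity of related primal-dual methods through inverse Lipschitz operators. They require a positive definite metric, while the metric here may be singular.

The closest antecedent of our proof is due to Iutzeler et al. [5, eq. (18) and Lemma 6]. For quadratic costs, they factor the iteration into a symmetric matrix and a reflection, and deduce that its norm is at most one. Their rate is asymptotic: it is a spectral radius of the nonsymmetric product, transferred to general costs by a perturbation argument. Erseghe [4] expresses a global contraction factor of ADMM as a maximum of matrix norms.

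Our other two ingredients are classical. Writing a gradient difference as a symmetric matrix times a displacement is standard for gradient descent [10]. Treating the positive and negative eigenvalues of a saddle-point matrix separately is the method of Rusten and Winther [11]; see also [1]. What we add is that these devices together give a global, explicit rate for H-CADMM in a few lines.

### C. Outline and Notation

Section II lists the assumptions. Section III recalls the algorithm and puts it in symmetric form. Section IV gives the rate and tunes it, Section V presents the counterexample, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf v\|_{\mathbf A}^2:=\mathbf v^\top\mathbf A\mathbf v$ for positive semidefinite (PSD) $\mathbf A$. The subspace orthogonal to the all-ones vector is $\mathbf 1^\perp$.

## II. PRELIMINARIES

Let $N\ge2$ nodes be joined by hyperedges $\mathcal E_1,\dots,\mathcal E_M\subseteq\{1,\dots,N\}$, each with at least two elements. The nodes seek to solve
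$$\min_{x\in\mathbb R^l}\ \sum_{i=1}^N f_i(x).\tag{1}$$

**Assumption 1** (Connectivity). Any two nodes are linked by a chain of overlapping hyperedges.

**Assumption 2** (Strong convexity). Every $f_i$ is $\sigma$-strongly convex, with $\sigma>0$.

**Assumption 3** (Smoothness). Every $f_i$ has an $L$-Lipschitz gradient.

For node-dependent constants, take $\sigma=\min_i\sigma_i$ and $L=\max_iL_i$. As in [8], the text treats $l=1$. Appendix A covers $l\ge2$ with the same constants.

Set $F(\mathbf x):=\sum_if_i(x_i)$, and let $x^\star$ be the unique minimizer of (1). Define $\mathbf x^\star:=x^\star\mathbf 1$ and $\mathbf y^\star:=-\nabla F(\mathbf x^\star)$. Optimality of $x^\star$ means that $\mathbf y^\star\in\mathbf 1^\perp$. The saddle point postulated in [8, Assumption 4] is thus available without further hypotheses.

## III. HYBRID CONSENSUS ADMM

### A. Problem formulation

Let $\mathbf C\in\{0,1\}^{N\times M}$ be the node–hyperedge incidence matrix. Let $\mathbf D$ and $\mathbf E$ be the diagonal matrices of its row sums and column sums, respectively. The matrix $\mathbf S:=\mathbf C\mathbf E^{-1}\mathbf C^\top$ is PSD. With $\bar x_j$ denoting the mean of $\mathbf x$ over $\mathcal E_j$,
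$$\mathbf x^\top(\mathbf D-\mathbf S)\mathbf x=\sum_{j=1}^M\sum_{i\in\mathcal E_j}(x_i-\bar x_j)^2 .$$
Hence $\mathbf D-\mathbf S$ is PSD too, and by Assumption 1 its kernel is spanned by $\mathbf 1$. Its square root $\mathbf Q:=(\mathbf D-\mathbf S)^{1/2}$ therefore has range $\mathbf 1^\perp$ and is invertible there.

Let $\Lambda$ be the largest eigenvalue of $\mathbf S$, and $\lambda>0$ the second smallest eigenvalue of $\mathbf D-\mathbf S$. Then
$$\mathbf 0\preceq\mathbf S\preceq\Lambda\mathbf I,\qquad\|\mathbf Q\mathbf s\|^2\ge\lambda\|\mathbf s\|^2\quad\text{for }\mathbf s\in\mathbf 1^\perp.\tag{2}$$

### B. Algorithm

H-CADMM is ADMM with penalty $\rho>0$ applied to the constraints $x_i=z_j$, $i\in\mathcal E_j$. The fusion centers hold the averages $\mathbf z^k=\mathbf E^{-1}\mathbf C^\top\mathbf x^k$. With these substituted, Algorithm 1 of [8] reads
$$\nabla F(\mathbf x^{k+1})+\rho\mathbf D\mathbf x^{k+1}=\rho\mathbf S\mathbf x^k-\mathbf y^k,\tag{3a}$$
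$$\mathbf y^{k+1}=\mathbf y^k+\rho(\mathbf D-\mathbf S)\mathbf x^{k+1}.\tag{3b}$$
We allow any $\mathbf x^0$ and any $\mathbf y^0\in\mathbf 1^\perp$. An arbitrary $\mathbf z^0$ amounts to a choice of $\mathbf x^0$, since it enters only through $\mathbf C\mathbf z^0$, which lies in the range of $\mathbf S$.

By (3b), every $\mathbf y^k$ lies in $\mathbf 1^\perp$. There are thus unique $\mathbf r^k,\mathbf r^\star\in\mathbf 1^\perp$ with $\mathbf y^k=\rho\mathbf Q\mathbf r^k$ and $\mathbf y^\star=\rho\mathbf Q\mathbf r^\star$. Following [8], set
$$\mathbf q^k:=\begin{bmatrix}\mathbf r^k\\ \mathbf x^k\end{bmatrix},\qquad\mathbf q^\star:=\begin{bmatrix}\mathbf r^\star\\ \mathbf x^\star\end{bmatrix},\qquad\mathbf G:=\begin{bmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf S\end{bmatrix}.$$
This covers both initializations found in [8]: $\mathbf y^0=\mathbf 0$, and $\mathbf r^0=\mathbf Q\mathbf x^0$, which gives $\mathbf r^k=\sum_{j=0}^k\mathbf Q\mathbf x^j$.

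### C. Key relation

The errors $\mathbf q^k-\mathbf q^\star$ lie in $\mathcal W:=\mathbf 1^\perp\times\mathbb R^N$. Consecutive errors are linked by a symmetric linear system.

**Lemma 1.** *For each $k\ge0$ there is a symmetric $\mathbf H$, depending on $k$, such that $\sigma\mathbf I\preceq\rho\mathbf H\preceq L\mathbf I$ and*
$$\mathbf K(\mathbf q^{k+1}-\mathbf q^\star)=\mathbf G\mathbf J(\mathbf q^k-\mathbf q^\star),\tag{4}$$
*where*
$$\mathbf K:=\begin{bmatrix}-\mathbf I&\mathbf Q\\ \mathbf Q&\mathbf S+\mathbf H\end{bmatrix},\qquad\mathbf J:=\begin{bmatrix}-\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf I\end{bmatrix}.$$

*Proof.* The difference quotients of each $f_i'$ lie in $[\sigma,L]$. So $\nabla F(\mathbf x^{k+1})-\nabla F(\mathbf x^\star)=\rho\mathbf H(\mathbf x^{k+1}-\mathbf x^\star)$ for a diagonal $\mathbf H$ with the stated bounds. Next, (3b) and its substitution into (3a) give
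$$-\mathbf r^{k+1}+\mathbf Q\mathbf x^{k+1}=-\mathbf r^k,\qquad\mathbf Q\mathbf r^{k+1}+\mathbf S\mathbf x^{k+1}+\rho^{-1}\nabla F(\mathbf x^{k+1})=\mathbf S\mathbf x^k .$$
Both equations remain true when all iterates are replaced by $\mathbf r^\star,\mathbf x^\star$. Subtracting yields (4). $\square$

## IV. CONVERGENCE RATE ANALYSIS

### A. Linear rate of convergence

The reflection $\mathbf J$ preserves $\|\cdot\|_{\mathbf G}$. The contraction in (4) is therefore governed by the eigenvalues of $\mathbf K$ relative to $\mathbf G$. Define
$$\delta_0:=\min\left\{\frac{2\sigma}{\rho\Lambda},\ \frac{2\rho\lambda}{L+2\rho\Lambda}\right\}.\tag{5}$$
The first entry will come from the positive eigenvalues, and the second from the negative ones.

**Lemma 2.** *Let $\mathbf K$ be as in Lemma 1. If $\mathbf K\mathbf w=t\,\mathbf G\mathbf w$ for some $t\in\mathbb R$ and nonzero $\mathbf w\in\mathcal W$, then $t^2\ge1+\delta_0$.*

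*Proof.* See Appendix B. $\square$

**Theorem 1.** *Under Assumptions 1–3, for every $\rho>0$ and $k\ge0$,*
$$\|\mathbf q^{k+1}-\mathbf q^\star\|_{\mathbf G}^2\le\frac1{1+\delta_0}\|\mathbf q^k-\mathbf q^\star\|_{\mathbf G}^2.\tag{6}$$

*Proof.* See Appendix C. $\square$

The main theorem of [8] follows by comparing constants.

**Corollary 1.** *Let $\rho>0$, $\beta\in(0,1)$ and*
$$0\le\delta\le\min\left\{\frac{2\beta\sigma}{\rho\Lambda(1+2\Lambda/\lambda)},\ \frac{(1-\beta)\rho\lambda}{L}\right\}.\tag{7}$$
*Then $\delta\le\delta_0$, and for all $k\ge0$,*
$$\|\mathbf x^k-\mathbf x^\star\|_{\mathbf S}^2\le\|\mathbf q^k-\mathbf q^\star\|_{\mathbf G}^2\le(1+\delta)^{-k}\|\mathbf q^0-\mathbf q^\star\|_{\mathbf G}^2.\tag{8}$$

*Proof.* The product of the two entries in (7) is at most $\beta(1-\beta)(\sigma/L)(\lambda/\Lambda)^2\le\lambda^2/(4\Lambda^2)$. Hence
$$\delta\le\frac{2\sigma}{\rho\Lambda},\qquad\delta\le\frac{\rho\lambda}L,\qquad\delta\le\frac\lambda{2\Lambda}.\tag{9}$$
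The last two bounds give $\delta(L+2\rho\Lambda)\le2\rho\lambda$, so $\delta\le\delta_0$. Now iterate (6). $\square$

*Remark 1.* The left side of [8, (29)] is written $\|\mathbf x^k-\mathbf x^\star\|_{\mathbf G}^2$, although $\mathbf G$ is $2N\times2N$. The proof there concerns $\|\mathbf q^k-\mathbf q^\star\|_{\mathbf G}^2$, and (8) bounds both this quantity and its primal part.

For $k\ge1$ the same bound holds for $\|\mathbf x^k-\mathbf x^\star\|^2$. Indeed, with $\mathbf u:=\mathbf x^{k+1}-\mathbf x^\star$, equation (3a) gives
$$2\mathbf u^\top(\mathbf H+\mathbf D)\mathbf u=2\mathbf u^\top\mathbf S(\mathbf x^k-\mathbf x^\star)-2\mathbf u^\top\mathbf Q(\mathbf r^k-\mathbf r^\star)\le\mathbf u^\top\mathbf D\mathbf u+\|\mathbf q^k-\mathbf q^\star\|_{\mathbf G}^2 .$$
Since $\mathbf D\succeq\mathbf I$ and $\Lambda\ge\mathbf 1^\top\mathbf S\mathbf 1/N=\mathbf 1^\top\mathbf D\mathbf 1/N\ge1$, we have $\mathbf D+2\mathbf H\succeq(1+\delta_0)\mathbf I$. Thus $(1+\delta_0)\|\mathbf u\|^2\le\|\mathbf q^k-\mathbf q^\star\|_{\mathbf G}^2$, and (8) applies to the right side.

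### B. Fine-tuning the parameters

Let $\kappa_F:=L/\sigma$ and $\kappa_G:=\Lambda/\lambda$. Part (b) below is the bound of [8, Theorem 2], at the penalty stated there.

**Theorem 2.** *(a) The constant $\delta_0$ is largest at $\rho=(\sigma/\lambda)\big(1+\sqrt{1+\kappa_F/\kappa_G}\big)$, where*
$$\delta_0=\frac2{\kappa_G+\sqrt{\kappa_G^2+\kappa_F\kappa_G}}.$$
*(b) At $\rho=\sqrt{2\sigma L/(\Lambda\lambda(1+\kappa_G))}$, one has $\delta_0\ge1/\sqrt{\kappa_F\kappa_G(1+2\kappa_G)}$.*

*Proof.* (a) The first entry in (5) decreases with $\rho$ and the second increases. They agree when $\lambda\Lambda\rho^2-2\sigma\Lambda\rho-\sigma L=0$, which gives the stated values.

(b) The reciprocal of the first entry is $\sqrt{\kappa_F\kappa_G/(2+2\kappa_G)}\le\sqrt{\kappa_F\kappa_G}$. Since $\kappa_F\ge1$, the reciprocal of the second is
$$\kappa_G+\sqrt{\kappa_F\kappa_G(1+\kappa_G)/8}\le\sqrt{\kappa_F\kappa_G}\left(\sqrt{\kappa_G}+\sqrt{(1+\kappa_G)/8}\right).$$
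The square of the bracket is at most $\kappa_G+(\tfrac18+\tfrac1{\sqrt2})(1+\kappa_G)\le1+2\kappa_G$. $\square$

*Remark 2.* By part (a), $\mathcal O\big((\kappa_G+\sqrt{\kappa_F\kappa_G})\log(1/\epsilon)\big)$ iterations reduce the error by a factor $\epsilon$. The bound of [8] gives $\mathcal O\big(\kappa_G\sqrt{\kappa_F}\log(1/\epsilon)\big)$.

## V. THE CONSTANT AS ORIGINALLY PRINTED

In place of (7), equation (30) of [8] reads
$$\delta\le\min\left\{\frac{2\beta\sigma}{\rho\Lambda(1+2/\lambda)},\ \frac{(1-\beta)\rho\lambda}L\right\}.\tag{10}$$
This implies the first two bounds in (9). Hence (8) holds under (10) whenever also $0\le\delta\le\lambda/(2\Lambda)$, and this upper bound is automatic for $\rho\le L/(2\Lambda)$. Without some restriction the conclusion fails, even if its right side is multiplied by an arbitrary constant.

**Example 1.** Take the cells of a $20\times982$ array as nodes, and join two cells by an edge when they share a row or a column. This graph is the Cartesian product of two complete graphs. It is $1000$-regular, with Laplacian eigenvalues $0$, $20$, $982$ and $1002$. Since $\mathbf D-\mathbf S$ is half the Laplacian, $\lambda=10$ and $\Lambda=1000$.

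Let $f_i(x)=15x^2$, $\rho=1$ and $\beta=20/23$. Then $\sigma=L=30$ and $\mathbf x^\star=\mathbf 0$, and both entries of (10) equal $1/23$. So (10) predicts a squared error of order at most $(23/24)^k$.

Choose $\mathbf x^0\ne\mathbf 0$ with $(\mathbf D-\mathbf S)\mathbf x^0=10\mathbf x^0$, and let $\mathbf y^0$ be any multiple of $\mathbf x^0$. This includes both initializations of [8]. By (3), $\mathbf x^k=a_k\mathbf x^0$ and $\mathbf y^k=b_k\mathbf x^0$, where $a_0=1$ and
$$1030\,a_{k+1}=990\,a_k-b_k,\qquad b_{k+1}=b_k+10\,a_{k+1}.$$
Eliminating $b_k$ gives $103a_{k+2}-201a_{k+1}+99a_k=0$, whose discriminant is $-387$. Therefore
$$a_k=c\,(99/103)^{k/2}\cos(k\omega+\phi),\qquad c\ne0,\quad0<\omega<\pi .$$
The cosine does not tend to zero, and $99/103>23/24$. Hence $(24/23)^ka_k^2$ is unbounded. Each of $\|\mathbf x^k-\mathbf x^\star\|^2$, $\|\mathbf x^k-\mathbf x^\star\|_{\mathbf S}^2$ and $\|\mathbf q^k-\mathbf q^\star\|_{\mathbf G}^2$ is at least $a_k^2\|\mathbf x^0\|^2$, so the prediction fails for all three.

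## VI. CONCLUSION AND FUTURE WORK

The linear rate of H-CADMM follows from a gap around $[-1,1]$ in the spectrum of one symmetric matrix pencil. Strong convexity and smoothness act on opposite sides of this gap, which explains why no parameter is needed to balance them. A natural next step is to apply the same reduction to over-relaxed and linearized updates.

## APPENDIX A
## THE CASE $l\ge2$

Replace $\mathbf D,\mathbf S,\mathbf Q$ by their Kronecker products with $\mathbf I_l$, and $\mathbf 1^\perp$ by the space of vectors whose $N$ blocks sum to zero. Only the construction of $\mathbf H$ changes. Given $a,b\in\mathbb R^l$, we need a symmetric $\mathbf B_i$ with
$$\sigma\mathbf I\preceq\mathbf B_i\preceq L\mathbf I,\qquad\nabla f_i(a)-\nabla f_i(b)=\mathbf B_i(a-b).$$
If $f_i$ is twice continuously differentiable, take the mean of its Hessian over the segment from $b$ to $a$. Otherwise, mollify $f_i$. This preserves Assumptions 2 and 3, and the gradients converge pointwise as the mollifier shrinks. The corresponding matrices lie in a compact set, and any limit point serves as $\mathbf B_i$. Finally, set $\mathbf H:=\rho^{-1}\operatorname{diag}(\mathbf B_1,\dots,\mathbf B_N)$.

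## APPENDIX B
## PROOF OF LEMMA 2

Write $\mathbf w=(\mathbf s,\mathbf u)$ with $\mathbf s\in\mathbf 1^\perp$. The equation $\mathbf K\mathbf w=t\mathbf G\mathbf w$ reads
$$\mathbf Q\mathbf u=(t+1)\mathbf s,\tag{11a}$$
$$\mathbf Q\mathbf s+\mathbf H\mathbf u=(t-1)\mathbf S\mathbf u.\tag{11b}$$

*Case $t>-1$.* By (11a), $\mathbf u\ne\mathbf 0$ and $\mathbf u^\top\mathbf Q\mathbf s=(t+1)\|\mathbf s\|^2\ge0$. Multiplying (11b) by $\mathbf u^\top$ gives
$$0<\frac\sigma\rho\|\mathbf u\|^2\le(t-1)\,\mathbf u^\top\mathbf S\mathbf u .$$
By (2), $t\ge1+\sigma/(\rho\Lambda)$, so $t^2-1\ge2\sigma/(\rho\Lambda)$.

*Case $t\le-1$.* Put $\mathbf P:=\mathbf H+(|t|+1)\mathbf S$. Since $|t|+1\ge2$,
$$\mathbf 0\prec\mathbf P\preceq(|t|+1)\Big(\frac L{2\rho}+\Lambda\Big)\mathbf I .$$
By (11b), $\mathbf u=-\mathbf P^{-1}\mathbf Q\mathbf s$, so $\mathbf s\ne\mathbf 0$. Multiplying (11a) by $-\mathbf s^\top$ and using (2) gives
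$$(|t|-1)\|\mathbf s\|^2=(\mathbf Q\mathbf s)^\top\mathbf P^{-1}(\mathbf Q\mathbf s)\ge\frac{\lambda\|\mathbf s\|^2}{(|t|+1)\big(\frac L{2\rho}+\Lambda\big)} .$$
That is, $t^2-1\ge2\rho\lambda/(L+2\rho\Lambda)$. $\square$

## APPENDIX C
## PROOF OF THEOREM 1

The symmetric matrices $\mathbf K$, $\mathbf J$ and $\mathbf G^{1/2}$ map $\mathcal W$ into itself, and we regard them as operators on $\mathcal W$. Lemma 2 excludes $t=0$, so $\mathbf K$ is invertible. Since $\mathbf J$ commutes with $\mathbf G^{1/2}$, relation (4) gives
$$\mathbf G^{1/2}(\mathbf q^{k+1}-\mathbf q^\star)=\mathbf T\,\mathbf J\,\mathbf G^{1/2}(\mathbf q^k-\mathbf q^\star),\qquad\mathbf T:=\mathbf G^{1/2}\mathbf K^{-1}\mathbf G^{1/2}.$$
Every nonzero eigenvalue $\mu$ of the symmetric operator $\mathbf T$ is real, and is also an eigenvalue of $\mathbf K^{-1}\mathbf G$. Lemma 2 with $t=1/\mu$ gives $\mu^2\le1/(1+\delta_0)$. Hence $\|\mathbf T\|^2\le1/(1+\delta_0)$. As $\mathbf J$ is orthogonal, (6) follows. $\square$
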